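\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\IB}{\mathrm{IB}}
\DeclareMathOperator{\ac}{absconv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Interval Bound Propagation is hard to beat:\\ the optimal trade-off between memory and the wrapping effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods of neural network certification pass a set from layer to layer and replace it each time by a simpler superset. For Interval Bound Propagation (IBP), Krukowski et al.\ showed that each random orthogonal layer of width $n$ multiplies the bounds by about $\sqrt{2n/\pi}$. We extend their theorem from IBP to every method that propagates polytopes with at most $m$ facet directions, described by $b$ bits per layer. The directions may be chosen with knowledge of all the weights and with unlimited computation. For $n\le m\le e^n$, the best growth factor per layer is, up to absolute constants,
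\[
1+\sqrt{n/\log(em/n)}\;2^{-2b/(n(n-1))}.
\]
For $b=o(n^2)$ we also find sharp constants. The best factor is asymptotic to $\sqrt{2n/\pi}$ when $m\sim n$, so that plain IBP is optimal, and to $\sqrt{n/(2\log(m/n))}$ when $n\ll m\le e^{o(n)}$. The results transfer to Doubleton and Affine Arithmetics in finite precision.
\end{abstract}

\section{Introduction}

To certify that a network is robust, one has to bound its outputs over a whole neighborhood of an input. The cheapest way is Interval Bound Propagation (IBP) \citep{gowal,mirman}, which encloses the image of every layer in a box. The errors of these enclosures multiply, a phenomenon called \emph{the wrapping effect}.

\citet[Theorem 2.1]{kru} quantified this effect for $k$ random orthogonal layers of width $n$. The exact image of the unit box fits in a box of radius about $\sqrt{2n/\pi}$, whereas IBP returns radii of about $(\sqrt{2n/\pi})^k$. For weights with independent entries, the growth of the expected radius had been studied by \citet{shi}, and the resulting loss of tightness in deep linear networks by \citet{mao}. \citet{xa} analyze when boxes wrap in recurrent layers. These results on growth concern boxes in fixed coordinates.

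The usual remedies change the shape of the enclosure. One can add facet directions, as in template polyhedra \citep{ssm} and octagons \citep{mine}. One can also let the coordinates follow the set, as in the method of \citet{lohner} and in the Doubleton and Affine Arithmetics used by \citet{kru}. \citet{revol} compares several such rules, and \citet{wrapmin} select a frame at each layer of a network from a list of candidates. In their dense form these methods store about $n^2$ numbers per layer, against $O(n)$ for IBP. It is natural to hope that a well chosen sparse, low-rank or coarsely rounded frame would remove most of the wrapping at a fraction of the cost. We know of no earlier lower bound that covers all such choices.

In this paper we consider all methods whose enclosures are polytopes with at most $m$ facet directions, where the directions used at a layer are specified by $b$ bits. The offsets of the facets are arbitrary real numbers and cost nothing. We call the base of the exponential growth of the output radii the \emph{wrapping rate}. Our contributions are the following.
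\begin{itemize}
\item We show that the rate $\sqrt{2n/\pi}$ of \citet{kru}, with its constant, is asymptotically a lower bound for every method with $m\sim n$ and $b=o(n^2)$. For $n\ll m\le e^{o(n)}$ the sharp value is $\sqrt{n/(2\log(m/n))}$. The bounds hold at every depth with probability at least $1-n^{-k}$, also for Gaussian layers (Theorem~\ref{thm:sharp}).
\item We determine the optimal rate up to absolute constants for all $b$ and all $m\le e^n$ (Theorems~\ref{thm:trade} and~\ref{thm:upper}). With polynomially many facets, $(\frac14+o(1))\,n^2\log_2n$ bits per layer are necessary and sufficient for a bounded rate.
\item We transfer these results to generator representations, which include doubletons and affine forms (Proposition~\ref{prop:dual}).
\end{itemize}
Estimating the probability that a random image of one polytope lies inside another, and then taking a union bound, is a strategy due to \citet{gluskin81}. Here it has to work for all real offsets at once, for arbitrarily ill-conditioned frames, and with the full exponent $\dim O(n)$.

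\section{Adaptive templates and wrapping effect}\label{sec:lower}

In this section we define the class of methods and prove the lower bounds. Throughout, $n\ge3$, $n\le m\le e^n$, $b\ge0$, and
\[
d=\frac{n(n-1)}2,\qquad \lambda=\sqrt{\frac{n}{\log(em/n)}}\in[1,\sqrt n].
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its unit ball, $|M|$ for the entrywise absolute value, and $\Pi_H$ for the orthogonal projection onto $H$. The convex hull of $X\cup(-X)$ is $\ac X$. A \emph{Haar layer} is uniformly distributed on $O(n)$. A \emph{Gaussian layer} is an $n\times n$ matrix with independent $N(0,1/n)$ entries.

Let $\IB(X)$ be the smallest box containing $X$. A \emph{template} is a matrix $A$ of rank $n$ with $n$ columns and at most $m$ rows $a_j\ne0$. It defines the enclosure
\[
\IB_A(X)=\{x: Ax\in \IB(AX)\},
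\]
which does not depend on the lengths of the rows. An \emph{$(m,b)$-scheme} of depth $k$ consists of sets $\A_1,\dots,\A_{k-1}$, each containing at most $2^b$ templates and fixed before the weights are drawn. We put $\A_0=\A_k=\{I\}$. A \emph{run} on the network $U_1,\dots,U_k$ is any choice of $A_l\in\A_l$. It produces the sets
\[
B_0=[-\one,\one],\qquad B_l=\IB_{A_l}(U_lB_{l-1}),\qquad B_k=\prod_{i=1}^n[-r_i,r_i].
\]
We call $r_1,\dots,r_n$ the output radii. Any sound layerwise method with the same facet directions returns supersets of the $B_l$. Biases and a shift of the input only translate these sets. IBP has $(m,b)=(n,0)$, octagons have $(m,b)=(n^2,0)$, and a moving frame with $w$-bit entries has $(m,b)=(n,wn^2)$.

We work with polar sets. An \emph{$A$-body} is a polytope $\ac\{t_ja_j\}$ with all $t_j>0$. In a run, $K_l=B_l^\circ$ is an $A_l$-body, and
\[
U_l^TK_l\subset K_{l-1},\qquad K_0=\ac\{e_i\},\qquad K_k=\ac\{e_i/r_i\}.
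\]
Let $f$ be a positive function of bodies with $f(tK)=tf(K)$ for $t>0$. Define
\[
\kappa_f(A,A';U)=\inf\bigl\{f(K)/f(K'):\ K\text{ an $A$-body},\ K'\text{ an $A'$-body},\ UK'\subset K\bigr\}.
\]
Every run then satisfies
\begin{equation}\label{eq:chain}
\frac{f(K_0)}{f(K_k)}\ge\prod_{l=1}^k\kappa_f(A_{l-1},A_l;U_l^T).
\end{equation}
We use two functions $f$. For both, $\kappa_f$ is semialgebraic in $U$ and hence measurable.

\paragraph{Sharp constants below quadratic memory}
The first function is
\[
w_q(K)=\max_{x_1,\dots,x_q\text{ vertices of }K}\ \min_{i\le q}\ \dist\bigl(x_i,\spn(x_1,\dots,x_{i-1})\bigr).
\]
We need the following estimate. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:moment}
Let $L$ be the absolutely convex hull of at most $m$ vectors of length at most $1$ that span $\R^p$, and let $\|\cdot\|_L$ be the norm with unit ball $L$. Let $g$ be a standard Gaussian vector and let $s$ be even, $2\le s<p$. Then $\mu_s(L)=(\E\|g\|_L^{-s})^{-1/s}$ satisfies
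\[
\text{\rm(i)}\ \ \mu_s(L)\ge\sqrt{\frac2\pi}\,(p-s)\binom mp^{-1/s},\qquad
\text{\rm(ii)}\ \ \mu_s(L)\ge(p-s)\sqrt{\frac{1-3\sqrt\varepsilon}{2\log(m/(\varepsilon p))}}
\]
for every $0<\varepsilon<1/9$.
\end{lemma}

We first treat a single layer.

\begin{proposition}\label{prop:width}
Let $q\ge1$, $p=n-2q$, and let $s$ be even, $2\le s<p$. Put $\rho=\inf_L\mu_s(L)/\sqrt n$, with $L$ as in Lemma~\ref{lem:moment}. For templates $A,A'$, a Haar or Gaussian layer $U$, and $t>0$,
\[
\PP\bigl(\kappa_{w_q}(A,A';U)<t\bigr)\le m^{2q}(t/\rho)^{sq}.
\]
\end{proposition}

\begin{proof}
Suppose that $UK'\subset K$, $w_q(K')=1$ and $w_q(K)<t$. We first eliminate the real parameters of the two bodies.

Take vertices realizing $w_q(K')$ and shorten them, which does not change their successive spans. After changing signs, we obtain positive multiples $y_1,\dots,y_q\in K'$ of rows of $A'$ such that
\[
\dist\bigl(y_i,\spn(y_1,\dots,y_{i-1})\bigr)=1\quad\text{for all }i.
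\]
Such a tuple is determined by its row indices, so there are at most $m^q$ of them.

In $K$, choose vertices $x_1,\dots,x_q$ greedily, each as far as possible from the span of the previous ones. These distances do not increase, so the last one is at most $w_q(K)<t$. Thus every vertex of $K$ is within $t$ of $F=\spn(x_1,\dots,x_{q-1})$, and
\[
\Pi_{F^\perp}K\subset tL_F,\qquad L_F=\ac\bigl\{\Pi_{F^\perp}a_j/\|\Pi_{F^\perp}a_j\|:\ a_j\notin F\bigr\}.
\]
There are at most $m^{q-1}$ choices of $F$. It remains to bound, for fixed $F$ and $(y_i)$, the probability that $\Pi_{F^\perp}Uy_i\in tL_F$ for all $i$.

Condition on $Uy_1,\dots,Uy_{i-1}$ and let $E$ be the orthogonal complement of these vectors. Choose $H\subset E\cap F^\perp$ of dimension $p$. Then $L=\Pi_HL_F$ is as in Lemma~\ref{lem:moment}, and the $i$-th event implies $\|\Pi_HUy_i\|_L\le t$. For a Gaussian layer, $\sqrt n\,\Pi_HUy_i$ is standard Gaussian in $H$. For a Haar layer, $\Pi_HUy_i$ has the law of $\Pi_H\theta$, where $\theta=g/\|g\|$ and $g$ is standard Gaussian in $E$. Independence of $\theta$ and $\|g\|$ and Jensen's inequality give
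\[
\E\|\Pi_Hg\|_L^{-s}=\E\|g\|^{-s}\,\E\|\Pi_H\theta\|_L^{-s}\ge n^{-s/2}\,\E\|\Pi_H\theta\|_L^{-s}.
\]
In both cases the conditional expectation of $\|\Pi_HUy_i\|_L^{-s}$ is at most $\rho^{-s}$. By Markov's inequality, the $i$-th event has conditional probability at most $(t/\rho)^s$. We multiply over $i$ and sum over $F$ and $(y_i)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $U_1,\dots,U_k$ be independent Haar or Gaussian layers, with $k\ge1$ arbitrary. Fix an $(m,b)$-scheme and put $q=\lfloor\sqrt b\rfloor+1$. With probability at least $1-n^{-k}$, every run has $r_i\ge\Lambda^k$ for all but at most $\sqrt b$ indices $i$, in each of the following cases.
\begin{enumerate}
\item[(a)] The number $\beta=(m-n+q)/n$ is at most $c$, and
\[
\Lambda=\Bigl(1-C\sqrt{\beta\log(1/\beta)}\Bigr)\sqrt{2n/\pi}.
\]
\item[(b)] We have $m/n\to\infty$, $\log m=o(n)$ and $b=o(n^2)$ as $n\to\infty$, and
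\[
\Lambda=(1-o(1))\sqrt{\frac n{2\log(m/n)}},
\]
where $o(1)$ depends neither on $k$ nor on the scheme.
\end{enumerate}
On the other hand, with probability at least $1-n^{-k}$, plain IBP has $r_i\le(\sqrt{2n/\pi}+C\sqrt{\log n})^k$ for all $i$.
\end{theorem}

\begin{proof}
Let $s,\rho$ be as in Proposition~\ref{prop:width}, and let $\kappa_l$ be the minimum of $\kappa_{w_q}(A,A';U_l^T)$ over $\A_{l-1}\times\A_l$. These variables are independent, and
\[
\PP(\kappa_l<t)\le(t/\rho_*)^{sq},\qquad\rho_*=\rho\,(4^bm^{2q})^{-1/(sq)}.
\]
Hence $\E(\rho_*/\kappa_l)^{sq/2}\le2$. By Markov's inequality, $\prod_l\kappa_l\ge(\rho_*(2n)^{-2/s})^k$ with probability at least $1-n^{-k}$. Let $r_{(q)}$ be the $q$-th smallest radius. We have $w_q(K_0)=1$, $w_q(K_k)\ge1/r_{(q)}$ and $b\le q^2$. On the above event, \eqref{eq:chain} therefore gives for every run
\begin{equation}\label{eq:master}
r_{(q)}^{1/k}\ge\rho\,\exp\Bigl(-\frac{2q+4\log(2m)}s\Bigr).
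\end{equation}

For (a), put $\eta=\sqrt{\beta\log(1/\beta)}$ and $s=2\lceil\eta n\rceil$. Since $1/n\le\beta\le c$ and $m-p\le2\beta n$, each of $q$, $\log(2m)$ and $\log\binom mp$ is at most $C\eta^2n$. Also $p-s\ge(1-6\eta)n>0$. Lemma~\ref{lem:moment}(i) and \eqref{eq:master} give the claim.

For (b), choose an even $s=o(n)$ with $q+\log m=o(s)$. Then apply Lemma~\ref{lem:moment}(ii) with $\varepsilon=1/\log(m/n)$.

For plain IBP we have $r=|U_k|\cdots|U_1|\one$. Thus $r_i\le\prod_lX_l\le(\frac1k\sum_lX_l)^k$, where $X_l$ is the largest $\ell_1$ norm of a row of $U_l$. The $\ell_1$ norm of a row has mean at most $a=\sqrt{2n/\pi}+1$, since $\E\|g\|\ge\sqrt{n-1}$ in $\R^n$. It is a $\sqrt n$-Lipschitz function of the row, so spherical or Gaussian concentration gives $\E e^{u(X_l-a)}\le ne^{Cu^2}$ for $u>0$. Chernoff's bound with $u=\sqrt{\log n}$ completes the proof.
\end{proof}

For $m=n$ and $b=0$ there are no exceptional coordinates, and we recover the theorem of \citet{kru}. The estimate now holds for all coordinates simultaneously and at every depth, with relative error $O(\sqrt{\log n/n})$ per layer. The exact bounds are given by the case $k=1$, because a product of independent Haar layers is a Haar layer. Part (a) says that adaptive changes of coordinates described by $o(n^2)$ bits cannot lower even the constant $\sqrt{2/\pi}$.

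\paragraph{The full trade-off}
To handle arbitrary $b$ we must use all $d$ degrees of freedom of a layer. Our second function is
\[
v(K)=\max_{x_1,\dots,x_{2n}\in K}\det\Bigl(\sum_ix_ix_i^T\Bigr)^{1/(2n)}.
\]
It is monotone under inclusion, and $v(TK)=|\det T|^{1/n}v(K)$. In particular, $\kappa_v\ge1$ for orthogonal $U$. The point of the next lemma is that it assumes nothing about condition numbers.

\begin{lemma}\label{lem:ball}
Let $U$ be a Haar layer, let $M,N\in\R^{n\times n}$ be invertible, and let $X\in\R^{n\times n}$. For all $\varepsilon>0$,
\[
\PP\bigl(\|MUN-X\|_F\le\varepsilon\sqrt n\,|\det(MN)|^{1/n}\bigr)\le(C\varepsilon)^d.
\]
\end{lemma}

\begin{lemma}\label{lem:geo}
Let $K$ be an $A$-body.
\begin{enumerate}
\item[(i)] There are vertices $x_1,\dots,x_{2n}$ of $K$, possibly repeated, such that $\Sigma=\sum_ix_ix_i^T$ satisfies $\det\Sigma=v(K)^{2n}$ and $K\subset\Sigma^{1/2}\BB$. Some $n$ of them have determinant at least $(v(K)/2)^n$ in absolute value.
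\item[(ii)] If some $y\in K$ is at distance at least $\tau$ from every hyperplane spanned by rows of $A$, then $K\supset(\tau/n)\BB$.
\item[(iii)] If $K\subset\BB$, then $K$ is covered by at most $e^{Cn}$ balls of radius $1/\lambda$.
\end{enumerate}
\end{lemma}

Call $U$ \emph{$\tau$-generic} for $(A,A')$ if $\dist(Ua',H)\ge\tau\|a'\|$ for every row $a'$ of $A'$ and every hyperplane $H$ spanned by rows of $A$. A coordinate of a uniform unit vector has density at most $\sqrt n/2$. Hence, for a Haar layer,
\begin{equation}\label{eq:generic}
\PP(U\text{ is not $\tau$-generic for }(A,A'))\le m^n\sqrt n\,\tau.
\end{equation}

\begin{proposition}\label{prop:volume}
For templates $A,A'$, a Haar layer $U$, and $t>0$,
\[
\PP\bigl(\kappa_v(A,A';U)<t\bigr)\le(Ct/\lambda)^d.
\]
\end{proposition}

\begin{proof}
We may assume $1\le t\le\lambda$. Put $\tau=e^{-n^3}$. The probability in \eqref{eq:generic} is then at most $n^{-d/2}\le(t/\lambda)^d$, so it suffices to consider $\tau$-generic $U$. Suppose that $UK'\subset K$, $v(K')=1$ and $v(K)<t$. Lemma~\ref{lem:geo}(i) gives $x_1,\dots,x_{2n}$ and $\Sigma$ for $K$. It also gives vertices $y_1,\dots,y_n$ of $K'$ with $|\det(y_1,\dots,y_n)|\ge2^{-n}$.

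We begin with crude bounds on lengths. Some $y_j$ has length at least $1/2$, so $K\supset\frac\tau{2n}\BB$ by Lemma~\ref{lem:geo}(ii). The semiaxes of $\Sigma^{1/2}\BB$ are therefore at least $\tau/(2n)$. Their product is at most $t^n\le n^{n/2}$, so each is at most $e^{Cn^4}$. This bounds all $\|x_i\|$ and $\|y_j\|$ from above. Hadamard's inequality then gives $\|y_j\|\ge e^{-Cn^5}$.

Next we round the lengths to integer powers of two, keeping the directions. Let $\tilde x_i$ have length $\max\{\|x_i\|,\tau/(4n^2)\}$ rounded up, and put $S=(\sum_i\tilde x_i\tilde x_i^T)^{1/2}$. Then
\[
\Sigma\preceq S^2\preceq4\Sigma+\frac{\tau^2}{2n^3}I\preceq5\Sigma.
\]
Round the lengths of the $y_j$ down and let $Y$ be the matrix with the resulting columns. These columns lie in $K'$, and
\begin{equation}\label{eq:det}
|\det(S^{-1}Y)|^{1/n}\ge\frac1{4\sqrt5\,t}\ge\frac1{9t}.
\end{equation}
Each of the $3n$ rounded vectors has at most $2m$ possible directions and $Cn^5$ possible lengths. So $(S,Y)$ belongs to a list of at most $(Cmn^5)^{3n}\le e^{Cn^2}$ pairs satisfying \eqref{eq:det}, and this list does not depend on $U$.

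Since $K\subset S\BB$, the body $S^{-1}K$ lies in $L_S=\ac\{S^{-1}a_j/\|S^{-1}a_j\|\}$. Hence every column of $S^{-1}UY$ lies in $L_S$. By Lemma~\ref{lem:geo}(iii), the matrix $S^{-1}UY$ lies in one of $e^{Cn^2}$ Frobenius balls of radius $\sqrt n/\lambda$, which depend only on $S$. For a fixed pair and a fixed ball, this has probability at most $(9Ct/\lambda)^d$ by Lemma~\ref{lem:ball} and \eqref{eq:det}. As $n^2\le3d$, the union bound changes only the constant.
\end{proof}

\begin{theorem}\label{thm:trade}
Let $U_1,\dots,U_k$ be independent Haar layers and fix an $(m,b)$-scheme. With probability at least $1-e^{-dk}$, every run satisfies
\[
\Bigl(\prod_{i=1}^nr_i\Bigr)^{1/n}\ge\max\bigl\{1,\ c\,\lambda\,2^{-b/d}\bigr\}^k.
\]
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ every run satisfies
\[
\max_ir_i\le2^bm^{n+2}\delta^{-1}\min_ir_i.
\]
\end{theorem}

\begin{proof}
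Integrating Proposition~\ref{prop:volume} and using $\kappa_v\ge1$, we get
\[
\E\kappa_v^{-d}\le\lambda^{-d}+d\int_1^\lambda t^{-d-1}(Ct/\lambda)^d\,\mathrm dt\le(C_1/\lambda)^d
\]
for an absolute constant $C_1$. For a fixed sequence of templates, the factors in \eqref{eq:chain} are independent. Their product is thus at most $x^k$ with probability at most $(C_1x/\lambda)^{dk}$. There are at most $2^{bk}$ sequences. For $x=\lambda2^{-b/d}/(eC_1)$ the total probability is at most $e^{-dk}$. The first claim follows, since $v(K_0)/v(K_k)=(\prod_ir_i)^{1/n}$ and every factor in \eqref{eq:chain} is at least $1$.

Now put $\tau=\delta/(2^bm^n\sqrt n)$. By \eqref{eq:generic}, with probability at least $1-\delta$ the matrix $U_k^T$ is $\tau$-generic for all pairs $(A,I)$ with $A\in\A_{k-1}$. Lemma~\ref{lem:geo}(ii), applied to $U_k^Te_i/r_i\in K_{k-1}$, gives $B_{k-1}\subset(nr_i/\tau)\BB$. Hence $r_j\le nr_i/\tau$ for all $i,j$.
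\end{proof}

The factor in the second claim does not depend on $k$. Take $\delta=k^{-2}$ and apply the Borel--Cantelli lemma. For fixed $n,m,b$ and any choice of a scheme at each depth, we obtain almost surely
\[
\liminf_{k\to\infty}\ \min_{\text{runs}}\ \min_i\ r_i^{1/k}\ge\max\{1,c\lambda2^{-b/d}\}.
\]
In the cases of Theorem~\ref{thm:sharp}, the same argument for Haar layers gives the lower bound $\Lambda$. Thus no output coordinate escapes these rates at large depth.

\section{Optimal schemes, Doubleton and Affine Arithmetics}

We now show that the rates of the previous section are attained, and then pass to sets described by generators.

\paragraph{Optimal schemes}
The construction is Lohner's moving frame, rounded to a net of $O(n)$ and applied to a polytope that is as round as possible. Such polytopes are classical, see \citet{fj}. We include a proof because we need the constant.

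\begin{lemma}\label{lem:round}
There is a template $A$ such that $P=\{x:\|Ax\|_\infty\le1\}$ satisfies $\BB\subset P\subset R\BB$ with $R\le C\lambda$. If $m/n\to\infty$ and $\log m=o(n)$, one can take $R=(1+o(1))\sqrt{n/(2\log(m/n))}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an $(m,b)$-scheme that has, on every orthogonal network, a run with
\[
\max_ir_i\le Cn\,\bigl(1+C\lambda2^{-b/d}\bigr)^k.
\]
There is also an $(m,0)$-scheme with $\max_ir_i\le\sqrt n\,R^{k-1}$ on every orthogonal network, where $R$ is as in Lemma~\ref{lem:round}.
\end{theorem}

\begin{proof}
In the operator norm, the exponential is $1$-Lipschitz on the $d$-dimensional space of skew matrices, and it maps the ball of radius $\pi$ onto $SO(n)$. For $\delta\le2$, the group $O(n)$ thus has a $\delta$-net $\mathcal N$ of size at most $2(1+2\pi/\delta)^d\le(17/\delta)^d$. For $\delta>2$ a single point suffices. Take $\delta=17\cdot2^{-b/d}$ and $\A_l=\{AQ^T:Q\in\mathcal N\}$, with $A,P$ from Lemma~\ref{lem:round}.

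Put $Q_0=I$, and let $Q_l\in\mathcal N$ be within $\delta$ of $U_lQ_{l-1}$. Then
\[
U_lQ_{l-1}P\subset Q_lP+\delta R\BB\subset(1+\delta R)\,Q_lP.
\]
Since $B_0\subset\sqrt nP$, the run $A_l=AQ_l^T$ has $B_l\subset\sqrt n(1+\delta R)^lQ_lP$ for $l<k$. This gives $r_i\le\sqrt nR(1+\delta R)^{k-1}$.

For the second claim, use $A$ at every hidden layer. If $B_{l-1}\subset t\BB$, then $B_l\subset tP\subset tR\BB$.
\end{proof}

Together with Theorem~\ref{thm:trade}, this shows that the optimal rate is of order $1+\lambda2^{-b/d}$. It stays bounded as $n\to\infty$ if and only if
\[
b\ge\frac{n(n-1)}4\log_2\frac n{\log(em/n)}-O(n^2).
\]
The second scheme attains the rate in Theorem~\ref{thm:sharp}(b).

\paragraph{Doubleton and Affine Arithmetics}
These methods store sets of the form $G[-\varrho,\varrho]$, up to translation. Such a set can have exponentially many facets. However, the inclusion of one set in the next is certified by interval arithmetic on the coefficients; see \citet{st} for certificates of this type. Accordingly, a \emph{generator chain} for a scheme consists of matrices $G_l$ with $G_l^T\in\A_l$, arbitrary real matrices $M_l$, and vectors $\varrho_l$ such that
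\[
U_lG_{l-1}=G_lM_l,\qquad\varrho_l\ge|M_l|\varrho_{l-1},\qquad\varrho_0=\one.
\]
Here $m$ bounds the number of generators, and the output box is $[-\varrho_k,\varrho_k]$. For example, a centered doubleton $T\mathbf r+Q\mathbf q$ has $G=[T\ \ Q]$. If the matrices stored after the layer $U$ are $\tilde T$ and an invertible $\tilde Q$, Lohner's update corresponds to
\[
M=\begin{pmatrix}I&0\\ \tilde Q^{-1}(UT-\tilde T)&\tilde Q^{-1}UQ\end{pmatrix}.
\]
Affine forms fit in the same way, when rounding errors and discarded symbols are collected in new coordinate generators.

\begin{proposition}\label{prop:dual}
For invertible layers, the minimum of $\sum_i\varrho_{k,i}$ over generator chains equals the minimum of $\sum_ir_i$ over runs of the reversed scheme $\A_{k-1},\dots,\A_1$ on the network $U_k^T,\dots,U_1^T$.
\end{proposition}

\begin{proof}
Given a chain, put $h_k=\one$, $h_{l-1}=|M_l|^Th_l$ and $P_l=\{y:|G_l^Ty|\le h_l\}$. The identity $G_{l-1}^TU_l^T=M_l^TG_l^T$ gives $U_l^TP_l\subset P_{l-1}$. So $P_0=[-h_0,h_0]$ contains the output of the reversed run with templates $G_l^T$, and
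\[
\langle\one,\varrho_k\rangle\ge\langle\one,|M_k|\cdots|M_1|\one\rangle=\langle h_0,\one\rangle\ge\sum_ir_i.
\]
Conversely, write the sets of a reversed run as $P_l=\{y:|G_l^Ty|\le h_l\}$, where $h_k=\one$ and $h_{l-1,j}=\max_{y\in P_l}\langle U_lG_{l-1}e_j,y\rangle$. By linear programming duality,
\[
h_{l-1,j}=\min\{\langle|z|,h_l\rangle:\ G_lz=U_lG_{l-1}e_j\}.
\]
Take the minimizers as the columns of $M_l$ and put $\varrho_l=|M_l|\varrho_{l-1}$. Then both inequalities above are equalities.
\end{proof}

The reversed network has the same law as the original one. Hence the mean output radius of the best generator chain grows at the rates found above. For instance, add to a box $o(n/\log n)$ dense generators with $O(\log n)$-bit entries. However they are selected, the rate is at least $(1-o(1))\sqrt{2n/\pi}$. Affine forms with $o(n^2/\log n)$ nonzero coefficients of that precision have rate at least $(1-o(1))\sqrt{n/(2\log n)}$.

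\section{Conclusion}

The exponential growth that \citet{kru} found for IBP is shared by every scheme with subexponentially many directions and subquadratic memory. We have determined the best rate for every memory budget up to absolute constants, and with sharp constants in two regimes. In this model, a bounded rate requires the quadratic storage of Doubleton and Affine Arithmetics or exponentially many directions.

\paragraph{Limitations}
Like the theorem they extend, our results concern random linear layers. They make no claim about trained networks or about the error of relaxing activations. The directions must be recoverable from the $b$ stored bits, so back-substitution through earlier weights is not covered. Neither are Euclidean balls, which orthogonal layers preserve. We do not find the sharp constant when $m/n$ tends to a finite limit above $1$, when $m$ is exponential in $n$, or when $b$ is of order $n^2$ or more.

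\appendix

\section{Integral computations}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
(i) We split $L$ into cross-polytopes and straighten each of them, as in \citet[Section 5]{tikh}. Let $\xi$ be standard normal and $\alpha=\E|\xi|=\sqrt{2/\pi}$. We first show that
\begin{equation}\label{eq:laplace}
\E e^{-u|\xi|}\le(1+\alpha u)^{-1}\qquad(u\ge0).
\end{equation}
Let $f$ be the density of $|\xi|$ and $f_0$ the exponential density with mean $\alpha$. As $\log(f/f_0)$ is a concave quadratic, $f\ge f_0$ exactly on a bounded interval. Subtract from $e^{-ux}$ the affine function that agrees with it at the ends of this interval. The difference is nonpositive inside the interval and nonnegative outside. Affine functions integrate to zero against $f-f_0$, so $\int e^{-ux}(f-f_0)\le0$. This is \eqref{eq:laplace}.

The linear program that defines $\|g\|_L$ has a basic optimal solution. Hence $\|g\|_L=\min_V\|V^{-1}g\|_1$, where $V$ ranges over at most $\binom mp$ invertible matrices whose columns have length at most $1$. Write $V=QT$ with $Q$ orthogonal and $T$ upper triangular, so that $|T_{jj}|\le1$. Then $V^{-1}g$ has the law of $T^{-1}g$, whose $j$-th coordinate is $g_j/T_{jj}$ plus a function of $g_{j+1},\dots,g_p$. Shifting a centered normal variable, or increasing its variance, makes its absolute value stochastically larger. Integrating $g_1,\dots,g_p$ in this order, we get $\E e^{-u\|V^{-1}g\|_1}\le(1+\alpha u)^{-p}$. Therefore
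\[
\E\|V^{-1}g\|_1^{-s}\le\frac1{\Gamma(s)}\int_0^\infty\frac{u^{s-1}\,\mathrm du}{(1+\alpha u)^p}=\frac{\Gamma(p-s)}{\alpha^s\,\Gamma(p)}\le(\alpha(p-s))^{-s}.
\]
Summing over $V$ proves (i).

(ii) We follow the volume estimate of \citet{gluskin89} and keep track of the constant. Put $u^2=2\log(m/(\varepsilon p))$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \citep{sidak}. Thus
\[
\PP(g\in uL^\circ)\ge(1-e^{-u^2/2})^m\ge e^{-2\varepsilon p}.
\]
The centered ball with the same volume as $uL^\circ$ has at least this measure. Since $\PP(\|g\|^2\le p-2\sqrt{px})\le e^{-x}$ \citep{lm}, its radius $z$ satisfies $z^2\ge p(1-3\sqrt\varepsilon)$. Let $\theta=g/\|g\|$. Polar coordinates and Santal\'o's inequality $\mathrm{vol}(L)\,\mathrm{vol}(L^\circ)\le\mathrm{vol}(\BB)^2$ give
\[
\E\|\theta\|_L^{-p}=\mathrm{vol}(L)/\mathrm{vol}(\BB)\le(u/z)^p.
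\]
Finally, $\E\|g\|^{-s}=((p-2)(p-4)\cdots(p-s))^{-1}\le(p-s)^{-s/2}$. By independence and Jensen's inequality, $\mu_s(L)\ge\sqrt{p-s}\,z/u$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By scaling, assume $|\det M|=|\det N|=1$. We use the Frobenius metric and write $\mathcal H^d$ for $d$-dimensional surface measure.

We claim that the map $U\mapsto MUN$ has Jacobian at least $1$ at every point of $O(n)$. Tangent vectors at $U$ have the form $UW$ with $W$ skew, and
\[
\|MUWN\|_F^2=\langle W,\mathcal TW\rangle,\qquad\mathcal TW=D_1WD_2,\quad D_1=U^TM^TMU,\quad D_2=NN^T.
\]
The operator $\mathcal T$ is positive definite on $\R^{n\times n}$, and $(\log\mathcal T)W=(\log D_1)W+W\log D_2$. Choose an orthonormal basis $W_1,\dots,W_d$ of the skew matrices that diagonalizes this quadratic form. By the spectral theorem and Jensen's inequality, the logarithm of the squared Jacobian is
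\[
\sum_j\log\langle W_j,\mathcal TW_j\rangle\ge\sum_j\langle W_j,(\log\mathcal T)W_j\rangle=\frac{n-1}2(\log\det D_1+\log\det D_2)=0.
\]
The middle sum is a trace, which we evaluated in the basis $(e_ie_j^T-e_je_i^T)/\sqrt2$, $i<j$. This proves the claim. With $Z=M\,O(n)\,N$, every Frobenius ball $\mathcal B$ therefore satisfies
\[
\PP(MUN\in\mathcal B)\le\mathcal H^d(Z\cap\mathcal B)/\mathcal H^d(O(n)).
\]

We bound the numerator by a standard argument for algebraic sets; see \citet{yc}. For a set $I$ of $d$ matrix entries, let $J_I\ge0$ be the Jacobian of the projection of $Z$ onto these entries. By the Cauchy--Binet formula $\sum_IJ_I^2=1$, so $\sum_IJ_I\ge1$. The manifold $Z$ is cut out by $n^2-d$ quadratic equations with independent differentials. The points of a fiber at which $J_I\ne0$ are thus nondegenerate solutions of $n^2-d$ equations of degree at most two in $n^2-d$ unknowns. By B\'ezout's theorem there are at most $2^{n^2}$ of them. There are also at most $2^{n^2}$ sets $I$. If $\mathcal B$ has radius $\varepsilon\sqrt n$, the area formula gives
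\[
\mathcal H^d(Z\cap\mathcal B)\le4^{n^2}\omega_d(\varepsilon\sqrt n)^d\le(C\varepsilon/\sqrt n)^d,
\]
where $\omega_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball of $\R^d$.

For the denominator, $\mathcal H^d(O(n))=2^{d/2}\prod_{j=0}^{n-1}\mathcal H^j(S^j)$. Since $\mathcal H^j(S^j)\ge\omega_j\ge n^{-j/2}$, this is at least $n^{-d/2}$.
\end{proof}

\section{Geometric lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(i) This is the exchange argument from optimal design \citep{madan}. By the Cauchy--Binet formula, $\det\Sigma$ is the sum of the squared determinants of all $n$-element subfamilies of $(x_i)$. It is convex in each $x_i$, so its maximum is attained at vertices. There are at most $4^n$ subfamilies, which gives the last assertion. For $x\in K$, the same formula gives
\[
\sum_{i=1}^{2n}\det(\Sigma-x_ix_i^T+xx^T)=\bigl(n+(n+1)\,x^T\Sigma^{-1}x\bigr)\det\Sigma.
\]
Indeed, a subfamily without $x$ is counted $n$ times and a subfamily with $x$ is counted $n+1$ times. By maximality the left side is at most $2n\det\Sigma$, so $x^T\Sigma^{-1}x\le1$.

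(ii) Let $V$ be a matrix with columns in $K$ and maximal $|\det V|$. Its columns can be taken to be vertices. Replacing a column by $y$ does not increase $|\det V|$, so each column is at distance at least $\tau$ from the span of the others. The rows of $V^{-1}$ thus have length at most $1/\tau$. If $\|x\|\le\tau/n$, then $\|V^{-1}x\|_1\le1$ and $x\in K$.

(iii) We use Maurey's argument \citep{pisier}. Put $s=\lceil\lambda^2\rceil\le\min\{n,2\lambda^2\}$. Every $x\in K$ is the mean of a random vertex. The average of $s$ independent copies has expected squared distance at most $1/s$ from $x$. So the averages of $s$ vertices form a $1/\lambda$-net. Their number is at most $\binom{2m+s-1}s\le(3em/s)^s$, whose logarithm is $s\log(em/n)+s\log(3n/s)\le Cn$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Suppose that a set of at most $m/n$ unit vectors $a\in\R^j$ satisfies $\max_a|\langle a,x\rangle|\ge\sigma\|x\|$ on $\R^j$. Split a vector of $\R^n$ into $\lceil n/j\rceil$ blocks of length $j$, padding with zeros, and impose $|\langle a,x\rangle|\le1$ on every block. This uses at most $m$ inequalities and gives $\BB\subset P\subset R\BB$ with $R=\sqrt{\lceil n/j\rceil}/\sigma$.

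For the first claim take $j=\max\{1,\lfloor\log_5(m/n)\rfloor\}$ and $\sigma=1/2$. If $j=1$, one vector suffices. Otherwise use a $1/2$-net of the sphere with at most $5^j$ points.

For the second claim put $\ell=\log(m/n)$ and $j=\lceil\min\{\ell^2,\sqrt{\ell n}\}\rceil$, so that $\ell=o(j)$ and $j=o(n)$. Fix $\varepsilon\in(0,1)$ and put $u^2=2(1-\varepsilon)\ell$. For a uniform unit vector $a\in\R^j$ and a fixed unit vector $x$,
\[
\PP\Bigl(\langle a,x\rangle\ge\frac u{\sqrt{u^2+j}}\Bigr)\ge\PP(g_1\ge u)\,\PP(g_2^2+\dots+g_j^2\le j)\ge e^{-(1-\varepsilon+o(1))\ell}.
\]
Draw $\lfloor m/n\rfloor$ independent vectors $a$. They all fail this inequality with probability at most $\exp(-e^{(\varepsilon-o(1))\ell})$. There is a $1/j$-net of the sphere with at most $(3j)^j\le e^{\ell^3}$ points, for large $\ell$. Some draw therefore succeeds at every point of the net, and we may take
\[
\sigma=\frac u{\sqrt{u^2+j}}-\frac1j=(1-o(1))\sqrt{2(1-\varepsilon)\ell/j}.
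\]
Letting $\varepsilon$ tend to zero slowly completes the proof.
\end{proof}

\end{document}
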